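\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\textup{P}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\tA}{\tilde A}
\newcommand{\Ord}{\mathrm{Ord}}
\newcommand{\inlinetitle}[1]{\par\vspace{4pt}\noindent\textbf{\emph{#1}.}}

\title{An Exact Analysis of the Cutoff Policy for the\\ Warm-starting Sequential Selection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Warm-starting Sequential Selection Problem} (WSSP), candidates arriving in random order compete for jobs, some of which are already occupied. The main theorem of Fekom, Vayatis and Kalogeratos gives formulas for the expected threshold, number of hires and regret of their cutoff policy. Its proof makes several approximations, and we show that the formulas are false as equalities, so the theorem cannot be proved as printed. We prove an exact version instead, for the same three quantities and every number of candidates, jobs and resignations. The proof follows the \emph{relative} rank of the threshold and needs only one counting lemma. Separately, we show that the printed formulas are correct to leading order, under explicit conditions, when the number of jobs is proportional to the number of candidates.
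\end{abstract}

\section{Introduction}

In the secretary problem \cite{Lindley61}, a \emph{decision maker} (DM) meets $n$ candidates in random order and must accept or reject each of them on the spot. A \emph{cutoff-based} policy rejects the first $c$ and uses them to set a threshold for the others. Fekom, Vayatis and Kalogeratos \cite{FVK18} introduced a warm-starting variant, in which $b$ jobs are initially held by \emph{referents}, $r$ of whom resign. They proposed the \emph{Cutoff-based Cost Minimization} (CCM) policy, and their Theorem~1 describes its performance when the referents are of the same quality as the candidates.

\inlinetitle{Motivation and contribution}
Our aim is a simple proof of that theorem. The original argument uses two preliminary propositions, a Poisson approximation by Le Cam's theorem, and a backward induction. It also replaces several random variables by their means. The authors accordingly call the regret formula an approximation, but the theorem is stated with equalities and no error bounds.

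These equalities cannot be proved. All three fail for $n=2$, and for a single job the regret formula is off by a constant factor as $n\to\infty$ (Proposition~\ref{prop:false}). What we prove is therefore a corrected statement, Theorem~\ref{th:main}. It determines the same three expectations exactly, in the same model, and also covers the hires made by default at the end of the sequence. The price is that a scalar recursion is replaced by a recursion over the states of a finite Markov chain, which takes longer to evaluate.

The simplification comes from ranking the threshold among the items \emph{seen so far}. The absolute ranks of the threshold and of the next candidate are dependent, but their relative ranks are independent, so nothing needs to be approximated. The proof takes about a page and uses no limit theorem, no binomial summation, and no result of \cite{FVK18}. As a complement, not needed for that proof, Proposition~\ref{prop:fluid} gives a precise sense in which the printed formulas are true.

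Sec.\,\ref{sec:related} reviews earlier work. Sec.\,\ref{sec:setting} and Sec.\,\ref{sec:policy} define the problem and the policy. Sec.\,\ref{sec:exact} states the exact theorem, and Sec.\,\ref{sec:original} returns to the printed one. All proofs are in the Appendix.

\section{Related work}\label{sec:related}

The closest work is \cite{FVK18}, from which we take the model, the policy, and the division of the regret into hires, retained referents and an offline term. We know of no other proof of its main theorem. The sequel \cite{FVK20} studies a different policy, obtained by dynamic programming.

Our tools are classical. The independence of relative ranks appears in \cite{Renyi62}. Converting a relative rank into an expected absolute rank is the starting point of \cite{Lindley61,Chow64}. The distribution in Lemma~\ref{lem:subset} is the negative hypergeometric one, familiar from the study of exceedances \cite{Gumbel50}. Proposition~\ref{prop:fluid} uses the standard martingale method for fluid limits \cite{Kurtz70}.

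The idea of following a hiring rule through the relative rank of its threshold is used in \cite{Krieger07,Janson19}, where that rank is a prescribed function of the number of hires. Under CCM it is random, because the threshold climbs through the referents, much as it climbs through the sample in the optimistic algorithm of \cite{Babaioff07}. The additional step here is to identify the law of these jumps. For a single vacancy, the expected rank under a cutoff rule is computed by enumeration in \cite{Bajnok15}, and we recover a case of that formula below.

\section{The Warm-starting setting}\label{sec:setting}

\inlinetitle{Notations}
We write $[k]=\{1,\dots,k\}$, and $\Ind{\cdot}$ for an indicator. Throughout, $1\le b\le n$, $0\le r\le b$, $0\le c\le n$ and $N=n+b$. Smaller ranks are better.

\inlinetitle{Rules of the game}
There are $N$ \emph{items}. The DM first sees the $b$ referents, of whom $r$ have resigned and $b-r$ are \emph{available}, and then candidates $1,\dots,n$. The \emph{absolute rank} of an item is its rank among all $N$ items. Its \emph{relative rank} is its rank among those seen so far. Candidate $j$ has absolute rank $X_j$, and $A_j\in\{0,1\}$ indicates whether he is hired. Put $\tA_j=A_1+\dots+A_j$.

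Let $V_i$ be the $i$-th best available referent. The first $r$ hires fill the vacancies, and each further hire replaces the worst remaining referent. Thus $V_i$ keeps his job exactly when $i\le b-\max(\tA_n,r)$.

\begin{assumption}\label{as:uniform}
Medium quality ($q=1/2$): the absolute ranks form a uniform permutation of $[N]$, independent of which referents resign.
\end{assumption}

This is the meaning given to $q=1/2$ and to resignations in the proofs of Lemma~1 and Proposition~1 of \cite{FVK18}. Their main theorem concerns this case only.

\begin{definition}
Regret: $\phi(c)$ is the sum of the absolute ranks of the final job holders, minus $\phi^*$. Here $\phi^*$ is the sum of the $b$ best absolute ranks among candidates and available referents.
\end{definition}

\section{The Cutoff-based Cost Minimization policy}\label{sec:policy}

CCM rejects the first $c$ candidates. Together with all $b$ referents, they form the \emph{pool}. Let $Y$ be the $b$-th best item of the pool. Among the $b$ best items of the pool, let $K$ be the number of candidates and $M$ the number of available referents. Let $H\in\{M-1,M\}$ be the number of available referents strictly better than $Y$.

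\begin{definition}\label{def:threshold}
Acceptance threshold \cite[Definition~3]{FVK18}: for $c<j\le n+1$,
\[
\tau_j=\begin{cases}Y,&\tA_{j-1}<r+K,\\ V_{b-\tA_{j-1}},&\text{otherwise},\end{cases}
\]
where $V_0$ is a dummy of rank $0$. A candidate $j>c$ is hired if he beats $\tau_j$ and $\tA_{j-1}<b$. The expected absolute rank of $\tau_j$ is denoted by $\gamma_j$.
\end{definition}

This \emph{plain} rule is the one analyzed in \cite{FVK18}. It may leave vacancies, which contribute no rank to the regret. The rule \emph{with default hires}, defined for $c\le n-r$, also accepts candidate $j$ when the number $r-\tA_{j-1}$ of vacancies equals the number $n-j+1$ of remaining candidates. We treat both. In places, notably its Algorithm~1, \cite{FVK18} does not count $Y$ itself in $K$; the end of the Appendix covers this \emph{strict count}.

\section{Exact analysis of Cutoff-based Cost Minimization}\label{sec:exact}

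\subsection{Random subsets and offline analysis}

For $1\le i\le h\le k$, let $\Ord(i;h,k)$ be the law of the $i$-th smallest element of a uniform $h$-subset of $[k]$. For $i=0$, let it be the point mass at $0$. A random binary word with given numbers of zeros and ones is \emph{uniform} if all arrangements are equally likely.

\begin{lemma}\label{lem:subset}
(a) For $i\ge1$, the law $\Ord(i;h,k)$ gives mass $\binom{x-1}{i-1}\binom{k-x}{h-i}/\binom kh$ to $x$, and has mean $i(k+1)/(h+1)$. Given that the $i$-th element is $x$, the smaller elements form a uniform $(i-1)$-subset of $[x-1]$.

(b) Inserting a zero into a uniform word, at an independent uniform slot, gives a uniform word.
\end{lemma}

The ranks of the candidates and available referents form a uniform $(N-r)$-subset of $[N]$. Summing the means in (a) over $i\le b$ gives the offline term:
\begin{equation}\label{eq:offline}
\E[\phi^*]=\frac{b(b+1)}2\cdot\frac{N+1}{N-r+1}.
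\end{equation}

\subsection{WSSP main parameters for $q=1/2$}

Under the plain rule, let $\ell_j=\tA_{j-1}$, and let $k_j$ be the relative rank of $\tau_j$ among the $b+j-1$ items seen before step $j$. The theorem identifies their law with the following explicit one.

\begin{definition}\label{def:chain}
Threshold chain: draw $(K,M)$ according to
\[
\Prob(K=u,M=v)=\binom cu\binom{b-r}v\binom r{b-u-v}\Big/\binom{b+c}b .
\]
Set $H=M-1$ with probability $M/b$, and $H=M$ otherwise. Put
\[
d=\max(r+K,\,b-H),\qquad
h(\ell)=\begin{cases}H,&\ell<d,\\ b-\ell-1,&d\le\ell<b.\end{cases}
\]
Start from $(0,b)$ at step $c+1$. At step $j$, a state $(\ell,k)$ is kept with probability $1-k/(b+j)$. Otherwise it becomes $(\ell',k')$, where $\ell'=\min(\ell+1,b)$ and
\[
k'=k+1\ \text{ if }\ell'<d,\qquad k'\sim\Ord(b-\ell';h(\ell),k)\ \text{ if }\ell'\ge d.
\]
\end{definition}

Put $a_j=k_j\Ind{\ell_j<b}$. For the rule with default hires, put $a_j=b+j$ instead whenever $j-\ell_j\ge n-r+1$. In either case $a_j$ will be the number of relative ranks at which candidate $j$ is accepted.

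\begin{theorem}\label{th:main}
Under Assumption~\ref{as:uniform}, $(K,M,H)$ and $(\ell_j,k_j)_{c<j\le n+1}$ have the joint law of Definition~\ref{def:chain}. With or without default hires, CCM has the following features.
\begin{itemize}
\item Expected rank of the threshold for candidate $j$, $c<j\le n$:
\begin{equation}\label{eq:threshold}
\gamma_j=\frac{N+1}{b+j}\,\E[k_j].
\end{equation}
\item Expected number of hires:
\begin{equation}\label{eq:hires}
\E[\tA_n]=\sum_{j=c+1}^n\frac{\E[a_j]}{b+j}.
\end{equation}
\item Expected regret:
\begin{equation}\label{eq:regret}
\E[\phi(c)]=\frac{N+1}2\sum_{j=c+1}^n\frac{\E[a_j(a_j+1)]}{(b+j)(b+j+1)}
+\E\Bigg[\sum_{i=1}^{b-\max(\ell,r)}\mu_i\Bigg]-\frac{b(b+1)(N+1)}{2(N-r+1)},
\end{equation}
where $(\ell,k)=(\ell_{n+1},k_{n+1})$ and
\[
\mu_i=\frac{ik}{h(\ell)+1}\ \text{ for }i\le M,\qquad
\mu_i=k+\frac{(i-M)(N+1-k)}{b-r-M+1}\ \text{ for }i>M.
\]
\end{itemize}
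\end{theorem}

There are at most $2(b+1)^2$ triples $(K,M,H)$, and at most $(b+1)(N+1)$ states for each. Propagating the law of the chain forward therefore evaluates all three formulas, and finds an optimal cutoff, in polynomially many arithmetic operations.

\inlinetitle{Examples}
Take $b=r=1$ with default hires. Then $k_j=1$ as long as $\ell_j=0$, and $\Prob(\ell_j=0)=(c+1)/j$. The first term of Eq.\,\ref{eq:regret} telescopes:
\[
\frac{N+1}2\Bigg(\sum_{j=c+1}^{n-1}\frac{2(c+1)}{j(j+1)(j+2)}+\frac{c+1}n\Bigg)
=\frac{N+1}2\Big(\frac1{c+2}+\frac{c+1}N\Big).
\]
This is the value in \cite[Theorem~1]{Bajnok15} for $N$ items, when the threshold is the best of the first $c+1$.

Now take $n=b=2$ and $r=c=0$. The state at step $2$ is uniform on $(0,2)$, $(1,1)$, $(1,2)$, and Eq.\,\ref{eq:regret} gives $\frac{11}6+\frac43-3=\frac16$. Directly, the regret is $1$ if the first candidate falls between the referents and the second beats him, which has probability $\frac16$. It is $0$ otherwise.

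\section{The original formulas: failure and range of validity}\label{sec:original}

Consider the plain rule, and put
\[
g_j(x)=\Prob(\tA_{j-1}<x),\qquad \gamma=\frac{bN}{b+c},\qquad \Delta=r+\frac{c(\gamma-1)}N .
\]
At $q=1/2$, the constant $\gamma_0$ of \cite{FVK18} equals $b(N+1)/(b+1)$. With sums running over the selection phase, Theorem~1 of that paper then asserts:
\begin{align}
\gamma_j&=\gamma g_j(\Delta)+\frac{N+1}{b-r+1}\Big(b-\sum_{i=c+1}^{j-1}\frac{\gamma_i-1}Ng_i(b)\Big)\big(1-g_j(\Delta)\big),\label{eq:old1}\\
\E[\tA_n]&=\sum_{j=c+1}^n\frac{\gamma_j-1}Ng_j(b),\label{eq:old2}\\
\E[\phi(c)]&=\sum_{j=c+1}^n g_j(b)\frac{\gamma_j(\gamma_j-1)}{2N}
+\frac{(N+1)(b-\E[\tA_n])(b+1-\E[\tA_n])}{2(b-r+1)}-\E[\phi^*].\label{eq:old3}
\end{align}

\begin{proposition}\label{prop:false}
Let $b=1$ and $r=0$.

(a) For $n=2$ and $c=1$, the triple $(\gamma_2,\E[\tA_2],\E[\phi(1)])$ equals $(\frac43,\frac13,\frac12)$, whereas Eqs.\,\ref{eq:old1}--\ref{eq:old3} give $(\frac32,\frac16,\frac{47}{72})$.

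(b) For $c=\lfloor n/2\rfloor$, the expected regret is $n/4+O(1)$. The right side of Eq.\,\ref{eq:old3}, evaluated at the true $\gamma_j$, $g_j$ and $\E[\tA_n]$, is $3n/16+O(1)$.
\end{proposition}

Replacing random variables by their means becomes legitimate when they concentrate, as they do when there are many jobs.

\begin{proposition}\label{prop:fluid}
Let $n\to\infty$ and $(b,r,c)/n\to(\beta,\rho,\kappa)$, with $\rho<\beta$ and $\kappa<1$. Put
\[
y=\frac{\beta}{\beta+\kappa},\qquad \delta=\rho+\kappa y,\qquad t_0=\frac{\min(\delta,\beta)}y,
\]
and suppose $\delta\ne\beta$. Give every probability and expectation its true value. Then Eq.\,\ref{eq:old1} holds up to $o(n)$ whenever $(j-c)/n\to t\ne t_0$, and Eq.\,\ref{eq:old2} holds up to $o(n)$. If also $y(1-\kappa)\ge\rho$, then Eq.\,\ref{eq:old3} holds up to $o(n^2)$.
\end{proposition}

The last condition ensures that all but $o(n)$ vacancies get filled. We make no claim about the Poisson substitute for $g_j$ used in \cite{FVK18}. The value of $\E[\phi^*]$ is that of Eq.\,\ref{eq:offline}, since the expression in \cite[Proposition~2]{FVK18} is itself approximate: for $n=b=r=1$ it gives $14/9$ instead of $3/2$.

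\section{Conclusion}

Once three counts from the learning phase are fixed, the number of hires and the relative rank of the CCM threshold form an explicit Markov chain. This gives an exact form of the main theorem of \cite{FVK18} by elementary counting. The printed formulas hold to leading order in the regime of Proposition~\ref{prop:fluid}, but not in general. We have not addressed qualities $q\ne1/2$, for which the symmetry between referents and candidates is lost.

\section*{Appendix - Technical proofs}

\begin{proof}[Proof of Lemma~\ref{lem:subset}]
(a) A subset whose $i$-th element is $x$ consists of any $i-1$ elements below $x$ and any $h-i$ above it. This gives the law and the conditional uniformity. After adding the endpoints $0$ and $k+1$, the successive differences form a uniform composition of $k+1$ into $h+1$ positive parts. By symmetry each part has mean $(k+1)/(h+1)$, and the $i$-th element is the sum of $i$ parts.

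(b) Every resulting word with $z$ zeros arises from exactly $z$ pairs (word, slot), one for each of its zeros.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We identify the chain under the plain rule, and then take the bullet points in turn.

\inlinetitle{Position of the threshold}
At most $r$ of the $b$ best pool items have resigned, so $b-r-K\le M$. Hence $r+K\le\ell<b-H$ implies $H<b-\ell\le M$, which forces $V_{b-\ell}=Y$. After $\ell$ hires, the threshold is therefore $Y$ if $\ell<d$. If $\ell\ge d$, it is $V_{b-\ell}$, which is better than $Y$ because $b-\ell\le H$. Unless the threshold is the dummy, exactly $h(\ell)$ available referents beat it. Since $d\ge b-H\ge1$, the initial state is $(0,b)$.

\inlinetitle{The chain}
The pool is in uniform order, which gives the law of $(K,M,H)$. Let $\mathcal F_j$ be the relative order of the items seen before step $j$. It determines the \emph{history}, by which we mean $(K,M,H)$ and the states up to step $j$. List these items from best to worst, writing $1$ for an available referent and $0$ for any other item. Removing the threshold splits the list into an \emph{upper word} and a \emph{lower word}. We show by induction that, until the state $(b,0)$ is reached,
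\begin{quote}
given the history, the upper word is uniform; and if $\ell_j<d$, the lower word is uniform and independent of it.
\end{quote}
This holds at $j=c+1$, because permuting the items on either side of $Y$ preserves $(K,M,H)$.

Let the state at step $j$ be $(\ell,k)$. Candidate $j$ is a zero inserted into one of $b+j$ slots, uniformly and independently of $\mathcal F_j$. With probability $1-k/(b+j)$ he enters the lower word, and the state is unchanged. Otherwise he enters the upper word, whose length becomes $k$, and the number of hires becomes $\ell'=\min(\ell+1,b)$. Given either event, Lemma~\ref{lem:subset}(b) preserves the stated properties of the words.

In the second case, if $\ell'<d$, the threshold is still $Y$ and its rank is $k+1$. If $\ell'\ge d$, it moves to the $(b-\ell')$-th one of the upper word, or to the dummy if $\ell'=b$. By Lemma~\ref{lem:subset}(a), its rank has law $\Ord(b-\ell';h(\ell),k)$, and given that rank the new upper word is uniform. This completes the induction and gives the transitions of Definition~\ref{def:chain}.

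\inlinetitle{Default hires}
The quantity $j-\ell_j$ starts at $c+1\le n-r+1$ and grows by $0$ or $1$ at each step. The two rules agree until it reaches $n-r+1$. If this happens at some step $j\le n$, the rule with default hires accepts everyone from then on and ends with $r$ hires, while the plain rule ends with at most $r$. Both have threshold $Y$ at those steps, and neither dismisses a referent. So the two rules share $\tau_{c+1},\dots,\tau_n$ and retain the same referents. Under either rule, candidate $j$ is hired exactly when his relative rank is at most $a_j$.

\inlinetitle{The three formulas}
\begin{itemize}
\item The absolute ranks of the first $b+j-1$ items form a uniform subset of $[N]$, independent of $\mathcal F_j$. By Lemma~\ref{lem:subset}(a), given $\mathcal F_j$, the item of relative rank $x$ has expected absolute rank
\begin{equation}\label{eq:convert}
\frac{x(N+1)}{b+j}.
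\end{equation}
Taking $x=k_j$ gives Eq.\,\ref{eq:threshold}.

\item Since $a_j$ is determined by $\mathcal F_j$, we have $\E[A_j\mid\mathcal F_j]=a_j/(b+j)$. Summing gives Eq.\,\ref{eq:hires}.

\item By Eq.\,\ref{eq:convert} at step $j+1$,
\[
\E[X_jA_j\mid\mathcal F_j]=\sum_{x=1}^{a_j}\frac1{b+j}\cdot\frac{x(N+1)}{b+j+1},
\]
which gives the first term of Eq.\,\ref{eq:regret}.

At step $n+1$, relative ranks are absolute. Condition on the history and consider a retained referent $V_i$. If $i\le M$, he is either the $i$-th one of the upper word, which has length $k-1$ and $h(\ell)$ ones, or the threshold itself, in which case $i=h(\ell)+1$. If $i>M$, then $b-\ell>H$, so $\ell<d$. He is then the $(i-M)$-th one of the lower word, which has length $N-k$ and $b-r-M$ ones. In every case his expected rank is $\mu_i$, by Lemma~\ref{lem:subset}(a). This gives the second term, and the third is Eq.\,\ref{eq:offline}.\qedhere
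\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
(a) The six equally likely rankings of the referent, the first candidate and the second candidate give:
\[
\begin{array}{l|cccccc}
\text{ranks}&123&132&213&231&312&321\\\hline
\text{rank of }\tau_2&1&1&1&2&1&2\\
\text{hires}&0&0&0&1&0&1\\
\text{regret}&0&0&1&0&2&0
\end{array}
\]
The row means are $\frac43$, $\frac13$ and $\frac12$. In the printed formulas, $\gamma=\frac32$, $\Delta=\frac16$ and $g_2(\Delta)=g_2(1)=1$. They give $\gamma_2=\frac32$, $\E[\tA_2]=\frac16$ and regret $\frac18+\frac{55}{36}-1=\frac{47}{72}$.

Other readings of the model do not remove the discrepancy. With the strict count, the threshold is always the referent and the true triple is $(2,\frac12,\frac13)$. If $q=1/2$ is taken to fix the referent's rank at $2$, then $\E[\tA_2]=\frac12$ under either count.

(b) The threshold is never worse than $Y$, whose expected rank is $(n+2)/(c+2)<2$. So the hire contributes $O(1)$ to the expected regret, and the sum in Eq.\,\ref{eq:old3} is $O(1)$. Also $\phi^*=1$. The referent stays exactly when the best item is in the pool, which has probability $\frac{c+1}{n+1}=\frac12+O(\frac1n)$. His expected contribution is
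\[
\frac1{n+1}+\frac c{n+1}\cdot\frac{n+3}2=\frac n4+O(1),
\]
whereas the middle term of Eq.\,\ref{eq:old3} is $\frac{n+2}4\cdot\frac12\cdot\frac32+O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fluid}]
Generate the ranks from independent uniform labels in $[0,1]$, smaller being better. Let $T_j$ be the label of $\tau_j$, with label $0$ for $V_0$. Error terms for random quantities are meant in probability. By the Glivenko--Cantelli theorem, uniformly over the items, the absolute rank is $N$ times the label plus $o(n)$, and $V_i$ has label $i/(b-r)+o(1)$. Likewise $Y$ has label $y+o(1)$ and $r+K=\delta n+o(n)$. Also $\Delta=\delta n+o(n)$.

The process
\[
\tA_j-\sum_{i=c+1}^jT_i\Ind{\tA_{i-1}<b}
\]
is a martingale with increments in $[-1,1]$, so it is $o(n)$ uniformly in $j$ by Doob's inequality. Until the number of hires reaches $\min(r+K,b)$, the summand is $y+o(1)$. This stage therefore lasts $n\min(t_0,1-\kappa)+o(n)$ steps. Afterwards the summand is $(b-\tA_{i-1})/(b-r)+o(1)$. Gronwall's inequality, applied to this second stage, gives $\tA_j=n\lambda((j-c)/n)+o(n)$ uniformly, where
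\[
\lambda(t)=\begin{cases}yt,&t\le t_0,\\
\beta-\max(\beta-\delta,0)\,e^{-(t-t_0)/(\beta-\rho)},&t>t_0.\end{cases}
\]

Let $(j-c)/n\to t\ne t_0$. If $t<t_0$, then $\lambda(t)<\min(\delta,\beta)$. If $t>t_0$ and $\delta<\beta$, then $\delta<\lambda(t)<\beta$. If $t>t_0$ and $\delta>\beta$, then $\tA_{j-1}=b<\min(r+K,\Delta)$ with probability tending to one. In all three cases $g_j(b)$ tends to $0$ or $1$, $g_j(\Delta)\to\Ind{\lambda(t)<\delta}$, and $T_j$ converges in probability to
\[
\theta(t)=\begin{cases}y,&\lambda(t)<\delta,\\ (\beta-\lambda(t))/(\beta-\rho),&\lambda(t)>\delta.\end{cases}
\]
By bounded convergence, $\gamma_j/N\to\theta(t)$ and
\begin{align*}
\E[A_j]&=\E\big[T_j\Ind{\tA_{j-1}<b}\big]=g_j(b)\frac{\gamma_j-1}N+o(1),\\
\frac{\E[X_jA_j]}N&=\frac12\E\big[T_j^2\Ind{\tA_{j-1}<b}\big]+o(1)=g_j(b)\frac{\gamma_j(\gamma_j-1)}{2N^2}+o(1).
\end{align*}
These errors are bounded and vanish for every $t\ne t_0$, so their absolute values sum to $o(n)$ by dominated convergence. This proves the claims for Eq.\,\ref{eq:old2} and for the first term of Eq.\,\ref{eq:old3}. It also shows that the sum in Eq.\,\ref{eq:old1} is $n\lambda(t)+o(n)$, so both sides of that equation are $N\theta(t)+o(n)$.

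Finally, $y(1-\kappa)\ge\rho$ and $\min(\delta,\beta)\ge\rho$ give $\lambda(1-\kappa)\ge\rho$. The number of retained referents is then $b-\E[\tA_n]+o(n)$. Their ranks sum to $N(b-\E[\tA_n])^2/(2(b-r))+o(n^2)$, in probability and, by boundedness, in mean. This is the middle term of Eq.\,\ref{eq:old3} up to $o(n^2)$.
\end{proof}

\inlinetitle{The strict count}
This variant lowers the bound $r+K$ in Definition~\ref{def:threshold} by one when $Y$ is a candidate. The proof of Proposition~\ref{prop:fluid} is unaffected. For Theorem~\ref{th:main}, add the indicator that $Y$ is a candidate to the initial data. Given $(K,M,H)$, it equals one with probability $K/(b-M)$ if $H=M$, and is zero otherwise. It is preserved by permutations on either side of $Y$, so the induction starts as before.

Suppose $Y$ is a candidate. If $r+K>b-M$, it suffices to lower $d$ by one. Otherwise $r+K=b-M=d$, and the only change occurs at $\ell=d-1$, where the threshold is $V_{M+1}$, the first one of the lower word. At that level let $k$ remain the relative rank of $Y$, and record in the state the offset $x$ of $V_{M+1}$ from $Y$. At the first step $j$ spent there, $x$ has law $\Ord(1;K,b+j-1-k)$ and is independent of the upper word. Both $k$ and $x$ stay fixed until the next hire. At each step $j$, the candidate beats $Y$ with probability $k/(b+j)$, and then $k'\sim\Ord(M;M,k)$. He falls between $Y$ and $V_{M+1}$ with probability $x/(b+j)$, and then $k'\sim\Ord(M;M,k-1)$. In both cases Lemma~\ref{lem:subset} continues the induction from $(d,k')$. The three formulas hold with $k+x$ as the rank of the threshold in Eq.\,\ref{eq:threshold} and in $a_j$ at that level, and with $\mu_{M+1}=k+x$ if the process ends there.

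\end{document}
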